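# Bilevel Optimization on Geodesic Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how smooth a bilevel problem is when its variables lie in geodesic metric spaces and its objectives are smooth only along geodesics. No implicit function theorem is available there. We show that if the lower level is strongly convex and its minimizers satisfy Fermat's rule, the hyperobjective still has a Lipschitz derivative, with constants of the Euclidean order. We also find exactly where this stops. The value functions of infinitely smooth problems are precisely the $C^{2,1}$ functions whose fourth directional derivatives are bounded above. In particular, the hyperobjective need not be twice differentiable. As an application, the fully first-order method converges on all complete Riemannian manifolds and all finite-dimensional Alexandrov spaces without boundary, at rates independent of curvature.

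## 1 Introduction

We study the problem

$$
\min_{x\in\mathcal M}\ F(x):=f(x,y^*(x)),\qquad y^*(x)=\operatorname*{argmin}_{y\in\mathcal N}g(x,y),\tag{P}
$$

where $\mathcal M$ and $\mathcal N$ are complete geodesic metric spaces and $g(x,\cdot)$ is strongly convex. Write $g^*(x)=\min_y g(x,y)$. Fully first-order methods replace $F$ by the penalty function

$$
\mathcal L^*_\lambda(x)=\min_y\big\{f(x,y)+\lambda\,(g(x,y)-g^*(x))\big\}.
$$

Dutta, Cheng and Sra (2024) develop such a method on manifolds, and state their main theorem for Alexandrov spaces. The generalized gradient in that statement is left undefined. The supporting lemmas use inverse Hessians and parallel transport, and the curvature terms are discarded through a Taylor approximation.

The idea is nevertheless attractive, because the method itself never uses a Hessian. It raises a question that comes before any rate:

> If $f$ and $g$ are smooth along geodesics, but $\mathcal N$ has no differentiable structure, how smooth are $g^*$ and $F$?

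### 1.1 Related Work

**Bilevel optimization.** The fully first-order method is due to Kwon et al. (2023). Chen, Ma and Zhang (2025) improved its rates by showing that $\mathcal L^*_\lambda$ is smooth uniformly in $\lambda$, and we follow their choice of step sizes. Kwon et al. (2024) view the hypergradient as a mixed derivative of $\min_y(g+\nu f)$, as we do. Chen, Li and Zhang (2026) exploit higher smoothness through finite differences in $\nu$. For recent lower bounds and sharp Euclidean rates, see Gu, Wu and Yang (2026) and Pan and Yang (2026).

**Riemannian bilevel optimization.** Li and Ma (2024), Han et al. (2024), and Shi, Xiao and Jiang (2025) obtain the hypergradient from the implicit function theorem on smooth manifolds. We know of no earlier proof that it exists on singular spaces.

**Regularity of value functions.** Minima of uniformly $C^2$ families are exactly the semiconcave functions (Cannarsa and Sinestrari, 2004). Theorem 3 below is a fourth-order analogue. Kiselman (1986) found a different loss of smoothness under minimization, caused by degenerate convexity in Euclidean space. Marumo and Takeda (2024) use the trapezoid rule as a Hessian-free consequence of a Lipschitz Hessian. We use its elementary converse.

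### 1.2 Main Contributions

Our approach is to join two lower-level solutions by a geodesic. Along it, $g$ lies above the value function and touches it to first order at both ends. This two-point contact replaces implicit differentiation.

**Theorem 1 (Informal).** *Suppose the lower level is strongly convex and satisfies Fermat's rule.*

1. *On every geodesic space, $F$ has a Lipschitz derivative, which the derivative of $\mathcal L^*_\lambda$ approximates within $O(1/\lambda)$.*
2. *A function is locally the value function of an infinitely smooth problem if and only if it is $C^{2,1}$ and its fourth directional derivatives are bounded above.*
3. *On manifolds and on Alexandrov spaces without boundary, $\mathbb E\|\operatorname{grad}F\|^2\le\epsilon$ is reached with $\tilde O(\epsilon^{-1}+\sigma_f^2\epsilon^{-2}+\sigma_g^2\epsilon^{-3})$ gradient calls.*

The formal versions are Theorems 2, 3 and 4. Their main features are these.

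- **No curvature dependence.** No constant involves curvature, dimension or injectivity radius.
- **An exact limit.** On a manifold, smooth data give a smooth $F$. On a geodesic space, polynomial data can give $F(x)=-x|x|$. So part 1 cannot be explained by a smooth manifold hidden inside $\mathcal N$.
- **Better rates.** With exact gradients, noise in $f$ only, and noise in both objectives, the exponents are $1$, $2$ and $3$. Those stated by Dutta, Cheng and Sra are $1.5$, $2.5$ and $3.5$.

## 2 Mathematical Background

### 2.1 Some Precepts of Metric Geometry

A geodesic is a shortest path, of unit speed unless stated otherwise. Constant paths count as geodesics. By an *Alexandrov space* we mean a complete finite-dimensional geodesic space with curvature bounded below. Its tangent cone $T_p$ need not be a vector space. Let $E_p$ be the maximal Euclidean factor of $T_p$. On a manifold, $E_p=T_p$.

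**Lemma 1.** *Let $\mathcal X$ be a complete Riemannian manifold or an Alexandrov space, without boundary. There are maps $\operatorname{Exp}_p:E_p\to\mathcal X$ with the following property. Let $u$ be locally Lipschitz, with $l$-Lipschitz derivative along every geodesic. Then $d_pu=\langle\operatorname{grad}u(p),\cdot\rangle$ on $T_p$ for a unique $\operatorname{grad}u(p)\in E_p$, and*

$$
\big|u(\operatorname{Exp}_pw)-u(p)-\langle\operatorname{grad}u(p),w\rangle\big|\le\tfrac l2\|w\|^2\qquad(w\in E_p).\tag{2.1}
$$

Thus gradients of smooth functions can be added and averaged even at singular points.

### 2.2 Main Definitions and Assumptions

Fix a family $\Gamma$ of geodesics of $\mathcal N$, closed under reversal, that contains at least one geodesic between any two points. We impose conditions only along $\Gamma$, as is customary for geodesic convexity (Ambrosio, Gigli and Savaré, 2008). On the spaces of Lemma 1 we take $\Gamma$ to be all geodesics.

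**Definition 1.** A locally Lipschitz function $u$ on $\mathcal M\times\mathcal N$ is *$(k,l)$-smooth* if, for every geodesic $c$ of $\mathcal M$ and every $\gamma\in\Gamma$, the function $(s,t)\mapsto u(c(s),\gamma(t))$ is $C^k$ with $l$-Lipschitz $k$-th derivative. We call $c\times\gamma$ a *geodesic rectangle*.

All constants below are positive.

**Assumption 1 (Smoothness).** For $k=1,2$, $f$ is $(k,l_{f,k})$-smooth and $g$ is $(k,l_{g,k})$-smooth. Each $f(x,\cdot)$ is $l_{f,0}$-Lipschitz.

**Assumption 2 (Convexity).** Each $g(x,\cdot)$ has second derivative at least $\mu_g$ along every $\gamma\in\Gamma$.

On manifolds, these follow from the usual Lipschitz gradient, Lipschitz Hessian and strong convexity conditions. Put $\chi=l_{g,1}/\mu_g\ge1$ and fix $\lambda_0\ge2l_{f,1}/\mu_g$.

**Assumption 3 (Fermat's rule).** For all $x$ and $\nu\in[0,1/\lambda_0]$, the function $(g+\nu f)(x,\cdot)$ has initial derivative zero along every $\gamma\in\Gamma$ that starts at its minimizer.

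Assumption 3 is automatic on the spaces of Lemma 1, since (2.1) forces the gradient to vanish at a minimizer. It is also automatic when $\Gamma$ contains all geodesics and geodesics extend locally, as in geodesically complete CAT(0) spaces.

It cannot be dropped. Take the Alexandrov space with boundary $\mathcal N=[0,\infty)$, with $g=\frac12(y-x)^2$ and $f=y$. Then $F(x)=\max(x,0)$. At $x=1/(2\lambda)$ we have $F'=1$ but $(\mathcal L^*_\lambda)'=1/2$, so the bias does not decay.

### 2.3 Computing the Hypergradient via Two-Point Contact

Define

$$
S=l_{f,1}+\frac{l_{f,0}}{\mu_g}\Big(l_{g,2}+\frac{l_{f,2}}{\lambda_0}\Big),\qquad l_F=144\chi^2S,\qquad C=\frac{36\chi\,l_{f,0}S}{\mu_g}.
$$

**Theorem 2.** *Let Assumptions 1–3 hold, let $\lambda\ge\lambda_0$, and let $c$ be a geodesic of $\mathcal M$. Then:*

*(a) $g^*\circ c$ is $C^2$, and its second derivative is $l_{g,2}(1+\chi^2)^{3/2}$-Lipschitz;*

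*(b) $F\circ c$ and $\mathcal L^*_\lambda\circ c$ have $l_F$-Lipschitz derivatives;*

*(c) $|(F\circ c)'-(\mathcal L^*_\lambda\circ c)'|\le C/\lambda$.*

The proof, in Appendix A, never differentiates $y^*$.

## 3 Exact Regularity of the Value Function

One might expect each further derivative of $g$ to give another derivative of $g^*$. In fact the next one gives a one-sided bound, and all later ones give nothing.

**Theorem 3.** *For a function $v$ defined near $0\in\mathbb R^m$, the following are equivalent.*

*(i) On some ball $\mathcal M$ around $0$, $v=g^*$ for some $(\mathcal N,\Gamma)$ and some $g$ that is $(k,l_{g,k})$-smooth for $k=1,2,3$ and satisfies Assumptions 2 and 3 with $f=0$.*

*(ii) Near $0$, $v$ is $C^{2,1}$, and there is $M$ such that $\partial_e^4v\le M$ in the sense of distributions for every unit vector $e$.*

*(iii) Statement (i) holds with $\mathcal N$ homeomorphic to a closed $(m+1)$-ball and with $g$ a polynomial of degree at most four on every geodesic rectangle.*

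**Corollary 1.** *Let $F$ be a $C^1$ function near $0\in\mathbb R$ with concave derivative. Then, near $0$, $F$ is the hyperobjective of a problem satisfying Assumptions 1–3 in which $f$ is affine and $g$ has degree at most four on every geodesic rectangle. For small $|x|$ and $|\nu|$,*

$$
\partial_x\min_y\,(g+\nu f)(x,y)=F(x+\nu).\tag{3.1}
$$

So $F''$ may jump, even on a dense set. Both results are proved in Appendix B.

It follows that the bias in Theorem 2(c) cannot be removed by extrapolation. A finite-difference rule with fixed nodes $t_j$ and weights $\omega_j$, applied to (3.1), estimates $F'(x)$ by $\nu^{-1}\sum_j\omega_jF(x+t_j\nu)$. For $F(x)=-x|x|$ and $\nu>0$, its error is $\nu R(x/\nu)$, where

$$
R(\xi)=\sum_j\omega_jF(\xi+t_j)+2|\xi|.
$$

The sum is $C^1$ and $|\xi|$ is not, so $R\not\equiv0$. Every such rule therefore has worst-case bias $\Omega(\nu)$. For smooth Euclidean problems, suitable rules have bias $O(\nu^p)$ for any $p$ (Chen, Li and Zhang, 2026).

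## 4 Algorithm Design and Step-Size Calculations

In Sections 4 and 5, $\mathcal M$ and $\mathcal N$ are spaces as in Lemma 1.

**Assumption 4 (Gradient access).** Each oracle call returns an independent unbiased estimate of a partial gradient of $f$ or $g$. It takes values in the corresponding space $E_p$ and has variance at most $\sigma_f^2$ or $\sigma_g^2$. In the stochastic case, the oracle and the choice of $\operatorname{Exp}$ are measurable.

We use the updates of Dutta, Cheng and Sra, with a fixed multiplier and a logarithmic inner loop. Let $\widehat\nabla$ denote the average of $n$ fresh oracle calls.

**Algorithm 1.** Start from $x_0,y_0,z_0$. For $k=0,\dots,K-1$:

1. From $(y,z)=(y_k,z_k)$, repeat the following $T$ times and call the result $(y_{k+1},z_{k+1})$:
$$
y\leftarrow\operatorname{Exp}_y\!\big(-\beta\,[\widehat\nabla_yg+\lambda^{-1}\widehat\nabla_yf](x_k,y)\big),\qquad z\leftarrow\operatorname{Exp}_z\!\big(-\beta\,\widehat\nabla_yg(x_k,z)\big).
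$$
2. Set $h_k=\widehat\nabla_xf(x_k,y_{k+1})+\lambda\big(\widehat\nabla_xg(x_k,y_{k+1})-\widehat\nabla_xg(x_k,z_{k+1})\big)$.
3. Set $x_{k+1}=\operatorname{Exp}_{x_k}(-\alpha h_k)$.

With $\Lambda=11\chi l_{g,1}$, the parameters are

$$
\alpha=\frac1{2l_F},\qquad\beta=\frac1{2l_{g,1}},\qquad T=\Big\lceil4\chi\log\Big(4+\frac{2\lambda^2\Lambda^2}{l_F^2}\Big)\Big\rceil.\tag{4.1}
$$

## 5 Non-Asymptotic Convergence Analysis

We track the inner iterates by function values, a standard way to avoid comparison triangles. Let $G=g+f/\lambda$ and $G^*(x)=\min_yG(x,y)$, and put

$$
W(x,y,z)=\big[G(x,y)-G^*(x)\big]+\big[g(x,z)-g^*(x)\big].
$$

**Theorem 4.** *Let each of $\mathcal M,\mathcal N$ be a complete Riemannian manifold or an Alexandrov space, without boundary. Suppose Assumptions 1, 2 and 4 hold and $\Delta=F(x_0)-\inf F<\infty$. For $\lambda\ge\lambda_0$, Algorithm 1 with parameters (4.1) satisfies*

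$$
\frac1K\sum_{k<K}\mathbb E\|\operatorname{grad}F(x_k)\|^2\le\frac{4l_F\Delta+2l_F^2W(x_0,y_0,z_0)/\Lambda}{K}+\frac{2C^2}{\lambda^2}+\frac{90\chi^2(\sigma_f^2+\lambda^2\sigma_g^2)}{n}.
$$

**Corollary 2.** *A uniformly chosen iterate satisfies $\mathbb E\|\operatorname{grad}F\|^2\le\epsilon$ after $\tilde O(\epsilon^{-1}+\sigma_f^2\epsilon^{-2}+\sigma_g^2\epsilon^{-3})$ oracle calls. The implied constants depend only on the constants in the assumptions and the initial gaps.*

The proofs are in Appendix C.

## 6 Limitations and Future Work

The problems built for Theorem 3 are smooth along a selected family of geodesics, and we claim no curvature bound for their spaces. We have not decided whether a curvature bound, or smoothness along all geodesics, restores higher smoothness of $F$.

Smoothness along geodesics is restrictive at singular points. Invariant smooth functions on orbit spaces have it, as does the squared radius on a Euclidean cone. The squared distance to a leaf of a tripod does not.

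Finally, specialized Euclidean methods have better dependence on $\chi$ than Theorem 4, and some avoid its logarithm.

## 7 Conclusion

The first-order theory of bilevel optimization needs only geodesics and Fermat's rule. This makes the fully first-order method rigorous on Alexandrov spaces without boundary, with no curvature term. The higher-order theory needs more, since two-point contact yields three bounded derivatives of the value function, an upper bound on the fourth, and nothing else.

# Appendix

Throughout, $\mu=\mu_g$. In Appendices A.2 and C, $l=l_{g,1}$.

## A Proofs of Lemma 1 and Theorem 2

### A.1 Proof of Lemma 1

On manifolds the lemma is standard. Let $\mathcal X$ be an Alexandrov space without boundary. Call a locally Lipschitz function $u$ *$l$-concave* if $u(\gamma(t))-lt^2/2$ is concave along every geodesic. We use the following facts (Petrunin, 2007, §§1, 5 and Appendix A; Burago, Burago and Ivanov, 2001, Ch. 10).

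- $T_p$ is a nonnegatively curved Alexandrov space without boundary. Its unit sphere is compact, and directions of geodesics are dense in it.
- An $l$-concave function has a differential $d_pu:T_p\to\mathbb R$ that is Lipschitz, positively homogeneous and concave.
- (Perelman–Petrunin.) For each unit $\xi\in T_p$ there is a unit-speed *quasigeodesic* $\eta:\mathbb R\to\mathcal X$ with $\eta(0)=p$ and right tangent $\xi$. For every $l$, every $l$-concave function is $l$-concave along $\eta$, with right derivative $d_pu(\xi)$ at $0$.
- A nonnegatively curved Alexandrov space containing a line splits off that line isometrically.

Define $\operatorname{Exp}_p(t\xi)=\eta(t)$ for $t\ge0$. Since $u$ and $-u$ are both $l$-concave, (2.1) holds with $d_pu(w)$ in place of the inner product.

It remains to represent $a=d_pu$. The argument is the splitting principle for affine functions (compare Alexander and Bishop, 2005). Both $a$ and $-a$ are concave, so $a$ is affine along geodesics and quasigeodesics of $T_p$. Let $m=\max_{|\xi|=1}|a(\xi)|$, and assume $m>0$, since otherwise the gradient is $0$.

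As $|a(w)|\le m|w|$, the slope of $a$ along any complete quasigeodesic is at most $m$ in absolute value. Every geodesic shares its initial direction with such a curve, so $a$ is $m$-Lipschitz.

A quasigeodesic from the origin in a maximizing direction has slope $\pm m$, and is therefore a line. Hence $T_p=\mathbb R\times T'$, with $a(t,o)=mt$ after orienting the line. Letting $s\to\pm\infty$ in

$$
|a(t,w)-ms|\le m\sqrt{(t-s)^2+|w|^2}
$$

gives $a(t,w)=mt$. Thus $a$ is the inner product with $(m,o)\in E_p$. ∎

### A.2 Stability of the solutions

Fix a nonconstant geodesic $c$ of $\mathcal M$. For $\zeta=(s,\nu)$ with $\nu\in[0,1/\lambda_0]$, set

$$
H(\zeta,y)=(g+\nu f)(c(s),y),\qquad v(\zeta)=\min_yH(\zeta,y).
$$

**Lemma A.1.** *The minimizer $y(\zeta)$ exists and is unique, and*

$$
d(y(\zeta),y(\zeta'))\le3\chi|s-s'|+\frac{2l_{f,0}}\mu|\nu-\nu'|.
$$

*If $\nu=\nu'=0$, the bound improves to $\chi|s-s'|$. Moreover, $v$ is $C^1$ and $\nabla v(\zeta)=\nabla_\zeta H(\zeta,y(\zeta))$.*

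*Proof.* Since $\nu l_{f,1}\le\mu/2$, the function $H(\zeta,\cdot)$ is $\mu/2$-strongly convex along $\Gamma$. Being locally Lipschitz, it is bounded below. The midpoint inequality makes minimizing sequences Cauchy. Hence a minimizer exists, and

$$
H(\zeta,y)-v(\zeta)\ge\tfrac\mu4\,d(y,y(\zeta))^2.\tag{A.1}
$$

By Definition 1, $\partial_sH$ is $\frac32l$-Lipschitz in each of $s$ and $y$. Therefore $H(\zeta,\cdot)-H(\zeta',\cdot)$ is Lipschitz with constant $\frac32l|s-s'|+l_{f,0}|\nu-\nu'|$. Adding (A.1) at $(\zeta,y(\zeta'))$ and at $(\zeta',y(\zeta))$ gives the distance bound. For $\nu=\nu'=0$, replace $\mu/4$ by $\mu/2$ and $\frac32l$ by $l$.

Finally,

$$
H(\zeta',y(\zeta'))-H(\zeta,y(\zeta'))\le v(\zeta')-v(\zeta)\le H(\zeta',y(\zeta))-H(\zeta,y(\zeta)).
$$

Since $\nabla_\zeta H$ is jointly continuous, this gives the gradient formula. ∎

### A.3 Two-point contact

**Lemma A.2.** *Let $v$ be $C^1$ on a convex body $U\subset\mathbb R^m$, and let $N$ be a norm. Suppose that whenever $\zeta,\zeta+e\in U$, there is a function $\varphi(t)\ge v(\zeta+te)$ on $[0,1]$ whose value and derivative agree with those of $v(\zeta+te)$ at $t=0$ and $t=1$.*

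*(a) If always $\varphi\in C^{2,1}$ and $|\varphi'''|\le\rho N(e)^3$, then $v\in C^{2,1}(U)$ and $|\partial_e^3v|\le\rho N(e)^3$ for all $e$.*

*(b) If always $\varphi\in C^{3,1}$ and $\varphi''''\le\rho N(e)^4$, then $\partial_e^4v\le\rho N(e)^4$ as distributions.*

*Proof.* The remainder formulas for the trapezoid rule and for cubic Hermite interpolation give, respectively,

$$
\big|\varphi(1)-\varphi(0)-\tfrac12(\varphi'(0)+\varphi'(1))\big|\le\tfrac1{12}\rho N(e)^3,
$$

$$
\varphi(\tfrac12)-\tfrac12(\varphi(0)+\varphi(1))-\tfrac18(\varphi'(0)-\varphi'(1))\le\tfrac1{384}\rho N(e)^4.
$$

Both remain true with $v(\zeta+te)$ in place of $\varphi(t)$. Indeed, the first involves only endpoint data, and in the second the midpoint value can only decrease.

These inequalities are preserved by translating and averaging $v$. So they hold for its mollifications $v_\delta$ on interior subdomains. Replace $e$ by $\tau e$ and let $\tau\to0$. The left sides are

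$$
\tfrac1{12}\tau^3|\partial_e^3v_\delta|+o(\tau^3)\qquad\text{and}\qquad\tfrac1{384}\tau^4\partial_e^4v_\delta+o(\tau^4).
$$

This proves the bounds for $v_\delta$, and they pass to distributional limits. In case (a), polarization bounds all third derivatives. Hence $v$ is $C^{2,1}$ in the interior, and by convexity of $U$ up to the boundary. ∎

### A.4 Proof of Theorem 2

Given $\zeta$ and $\zeta+e$, with $e=(e_s,e_\nu)$, join $y(\zeta)$ to $y(\zeta+e)$ by some $\gamma\in\Gamma$, of length $r$. Put

$$
\varphi(t)=H(\zeta+te,\gamma(tr)).\tag{A.2}
$$

Then $\varphi(t)\ge v(\zeta+te)$, with equality at both ends. By Assumption 3, the derivative of $H$ along $\gamma$ vanishes at both ends. By Lemma A.1, the endpoint derivatives therefore agree too.

For (a), take $\nu=0$. The segment $t\mapsto(s+te_s,tr)$ in the geodesic rectangle has length at most $\sqrt{1+\chi^2}\,|e_s|$. Apply Lemma A.2(a).

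For (b) and (c), put $A=4\chi$, $B=2l_{f,0}/\mu$ and $N(e)=A|e_s|+B|e_\nu|$. The segment has length at most $|e_s|+r\le N(e)$. By the product rule,

$$
|\varphi'''|\le\Big(l_{g,2}+\frac{l_{f,2}}{\lambda_0}\Big)N(e)^3+3|e_\nu|\,l_{f,1}N(e)^2\le\rho N(e)^3,\qquad\rho=\frac{3S}B.
$$

So $v\in C^{2,1}$. Apply the identity

$$
6\,\partial_a^2\partial_b=\partial_{a+b}^3-\partial_{a-b}^3-2\partial_b^3
$$

to the vectors $(1/A,0)$ and $(0,1/B)$, in both orders. Since $(8+8+2)/6=3$, we get

$$
|v_{ss\nu}|\le3\rho A^2B=l_F,\qquad|v_{s\nu\nu}|\le3\rho AB^2=2C.
$$

Thus the continuous function $v_{s\nu}$ is $l_F$-Lipschitz in $s$ and $2C$-Lipschitz in $\nu$. By Lemma A.1,

$$
F(c(s))=v_\nu(s,0),\qquad\mathcal L^*_\lambda(c(s))=\int_0^1v_\nu(s,\tau/\lambda)\,d\tau.
$$

Differentiating in $s$ gives (b) and (c). ∎

## B Proofs of Theorem 3 and Corollary 1

Clearly (iii) implies (i). Assume (i), and use (A.2) with $H=g$ and $\zeta=x\in\mathbb R^m$. The proof of Lemma A.1 applies unchanged. Lemma A.2 then gives (ii), with $M=l_{g,3}(1+\chi^2)^2$. It remains to prove that (ii) implies (iii).

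### B.1 Passing to the Legendre transform

Let $Q$ be the second-order Taylor polynomial of $v$ at $0$, plus $\frac12|x|^2$. Then $\psi=Q-v$ vanishes to first order at $0$, and $\nabla^2\psi(0)=I$. Let $\phi$ be its local Legendre transform, so that $\nabla\phi=(\nabla\psi)^{-1}$ near $0$.

Suppose first that $\psi$ is smooth. For a unit vector $e$, put $x(t)=\nabla\phi(b+te)$. Differentiating $\nabla\psi(x(t))=b+te$ gives

$$
\psi''\dot x=e,\qquad\psi''\ddot x=-\psi'''[\dot x,\dot x,\cdot].
$$

Consequently,

$$
\partial_e^3\phi=-\psi'''[\dot x,\dot x,\dot x],\qquad\partial_e^4\phi=v''''[\dot x,\dot x,\dot x,\dot x]+3\psi''[\ddot x,\ddot x].
$$

In general, apply these formulas to mollifications of $\psi$. On a fixed ball, $\phi$ is then a $C^2$ limit of smooth functions satisfying

$$
|\partial_e^3\phi_\delta|\le M',\qquad\partial_e^4\phi_\delta\le M'\tag{B.1}
$$

for one constant $M'>0$.

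Take $r<1$ so small that (B.1) holds and $\frac12I\preceq\nabla^2\phi\preceq2I$ on the ball of radius $5r$. Let $\mathcal B$ be the closed ball of radius $r$.

For two points $b,\,b+\ell e\in\mathcal B$ with $\ell>0$ and $|e|=1$, define $P(s)$ as the cubic Hermite interpolant of $\phi(b+se)$ at $s=0,\ell$, plus $\frac{M'}{24}s^2(s-\ell)^2$. If $r$ is small enough, then on $[-2r,4r]$,

$$
P(s)\ge\phi(b+se),\qquad|P'''|\le5M',\qquad\tfrac12\le P''\le2.\tag{B.2}
$$

The first bound is the Hermite remainder formula, applied to (B.1) and passed to the limit. The second holds because the cubic interpolant has third derivative at most $M'$ in absolute value. For the third, Rolle's theorem gives a point of $[0,\ell]$ where $P''=\partial_e^2\phi=1+O(r)$. The second bound then gives $P''=1+O(r)$ throughout, uniformly in the two points.

### B.2 The space

Let

$$
\mathcal N=\{(b,a)\in\mathcal B\times\mathbb R:\ \phi(b)\le a\le1\}.
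$$

For $w\in\mathcal B$, let $u_w$ be the square root of the height above the tangent plane of $\phi$ at $w$:

$$
u_w(b,a)^2=a-\phi(w)-\langle\nabla\phi(w),b-w\rangle\ \ge\ \tfrac14|b-w|^2.\tag{B.3}
$$

For $p=(b_p,a_p)$ and $q=(b_q,a_q)$, write $\ell=|b_p-b_q|$ and define

$$
D^-=\max_{w\in\mathcal B}|u_w(p)-u_w(q)|,\qquad D^+=\min_{w\in\mathcal B}\big(u_w(p)+u_w(q)\big),
$$

$$
d(p,q)=\max(D^-,3\ell).
$$

Then $d$ is a metric, and it is continuous for the Euclidean topology. So $(\mathcal N,d)$ is compact and homeomorphic to the convex body $\mathcal N$.

### B.3 The geodesics

We join $p\ne q$ by a curve $\gamma(t)=(b_t,a_t)$, $t\in[0,1]$, with $b_t=(1-t)b_p+tb_q$. In both cases below $a_t$ is convex, so $a_t\le1$.

**Case 1: $D^+\ge2\ell$.** We first show that $D^-\le D^+$. For $w,w'\in\mathcal B$, write

$$
X=u_w(p),\quad Y=u_w(q),\quad X'=u_{w'}(p),\quad Y'=u_{w'}(q).
$$

By (B.3), $|w-w'|\le2(X+X')$. Hence

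$$
\begin{aligned}
(Y^2-X^2)-(Y'^2-X'^2)&=\langle\nabla\phi(w')-\nabla\phi(w),\,b_q-b_p\rangle\\
&\le4\ell(X+X')\le2(X'+Y')(X+X').
\end{aligned}
$$

This rearranges to $Y^2\le(X+X'+Y')^2$, that is, $Y-X\le X'+Y'$. Exchanging $p$ and $q$ proves the claim.

Put $D=\max(D^-,2\ell)$, so that $D^-\le D\le D^+$. Set

$$
a_t=(1-t)a_p+ta_q-t(1-t)D^2.
$$

Since $u_w^2$ is affine in $(b,a)$,

$$
u_w(\gamma(t))^2=(1-t)u_w(p)^2+t\,u_w(q)^2-t(1-t)D^2.
$$

The numbers $u_w(p),u_w(q),D$ are the sides of a possibly degenerate Euclidean triangle. The right side above is the squared distance from one vertex to a point moving along the opposite side, of length $D$. So it is nonnegative, and its square root is $D$-Lipschitz in $t$.

Taking $w=b_t$ shows that $\gamma(t)\in\mathcal N$. The curve is Lipschitz with constant $\max(D,3\ell)=d(p,q)$, so it is a constant-speed geodesic. Also $\frac23d(p,q)\le D\le d(p,q)$. Thus at unit speed $a$ is quadratic, with $a''\in[\frac89,2]$.

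**Case 2: $D^+<2\ell$.** Let $z=\sqrt{a-\phi(b)}$. Since $z\le u_w$ for all $w$, we have $|z_p-z_q|\le D^+<2\ell$. Take $P$ from (B.2) for the points $b_p$ and $b_q=b_p+\ell e$, and set

$$
z_t=(1-t)z_p+tz_q,\qquad a_t=P(t\ell)+z_t^2.
$$

This curve joins $p$ to $q$, and it lies in $\mathcal N$ by (B.2). Moreover, $u_w(\gamma(t))^2=J(t\ell)+z_t^2$, where

$$
J(s)=P(s)-\phi(w)-\langle\nabla\phi(w),\,b_p+se-w\rangle.
$$

On $[-2r,4r]$ we have $J\ge0$ and $0\le J''\le2$. At $s=0$ and $s=\ell$, $J'$ equals $\langle\nabla\phi(b)-\nabla\phi(w),e\rangle$ with $b=b_p$ and $b=b_q$ respectively. So $|J'|\le4r$ on $[0,\ell]$.

For $s\in[0,\ell]$, the point $s-J'(s)/2$ therefore lies in $[-2r,4r]$, and

$$
0\le J\big(s-J'(s)/2\big)\le J(s)-J'(s)^2/4.
$$

Hence $\sqrt J$ is $1$-Lipschitz on $[0,\ell]$, and $u_w\circ\gamma$ is $\sqrt5\,\ell$-Lipschitz. It follows that $d(\gamma(t),\gamma(t'))=3\ell|t-t'|$, so $\gamma$ is a constant-speed geodesic.

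At unit speed, $a$ is a polynomial of degree at most four with $a''\in[\frac1{18},\frac{10}9]$. Its third and fourth derivatives are bounded by $M'$.

### B.4 The objective

Let $\Gamma$ consist of these curves, parametrized at unit speed. Let $\mathcal M$ be a closed ball around $0$ inside $\nabla\phi(\mathcal B)$. Define

$$
g(x,(b,a))=a-\langle x,b\rangle+Q(x).\tag{B.4}
$$

Along $\Gamma$, $b$ is affine with speed at most $\frac13$. So on every geodesic rectangle, $g$ has degree at most four, and its derivatives of order two and higher are uniformly bounded. It is $\frac1{18}$-strongly convex along $\Gamma$. It is also Lipschitz, because $b$ and $a=u_0^2$ are.

For $x=\nabla\phi(w)$, Legendre duality gives

$$
g(x,y)=v(x)+u_w(y)^2.
$$

Thus $y^*(x)=(w,\phi(w))$ and $g^*=v$. Since $u_w$ is $1$-Lipschitz,

$$
0\le g(x,y)-g^*(x)\le d(y,y^*(x))^2,
$$

which implies Fermat's rule. This proves (iii). ∎

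### B.5 Proof of Corollary 1

The function $V(x,\nu)=\int_0^{x+\nu}F$ is locally $C^{2,1}$, and $\partial_e^4V\le0$ because $F'$ is concave. Apply the construction to $V$, with $m=2$. The function (B.4) can be written as $g+\nu f+k\nu^2$ for a constant $k$, where

$$
g=a-xb_1+Q(x,0),\qquad f=-b_2+\partial_\nu Q(x,0).
$$

Assumptions 1–3 hold on a small interval $\mathcal M$ once $\lambda_0$ is large. We have $\min_y(g+\nu f)=V-k\nu^2$. Differentiating in $x$ gives (3.1). Differentiating in $\nu$ at $0$ gives $f(x,y^*(x))=F(x)$, by Lemma A.1. ∎

## C Proofs of Theorem 4 and Corollary 2

Directions of geodesics are dense in each tangent cone. So the identities and bounds of Appendix A for derivatives along geodesics also hold for the gradients of Lemma 1.

Let $\sigma^2=(\sigma_g^2+\sigma_f^2/\lambda^2)/n$. Write $W=\mathcal I+\mathcal J$, with $\mathcal I=G(x,y)-G^*(x)$ and $\mathcal J=g(x,z)-g^*(x)$. Put $W_k=\mathbb E\,W(x_k,y_{k+1},z_{k+1})$.

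### C.1 Descent of the inner iterates

Strong convexity along a geodesic to the minimizer gives $\|\operatorname{grad}_yG\|^2\ge\mu\mathcal I$. Apply (2.1) with constant $\frac32l$. One inner step then satisfies

$$
\mathbb E\,\mathcal I^+\le\mathcal I-\frac\beta2\|\operatorname{grad}_yG\|^2+\frac{3\sigma^2}{16l}\le\Big(1-\frac1{4\chi}\Big)\mathcal I+\frac{3\sigma^2}{16l}.
$$

The same bound holds for $\mathcal J$. With $\theta=e^{-T/(4\chi)}$, we obtain

$$
W_k\le\theta\,\mathbb E\,W(x_k,y_k,z_k)+2\sigma^2/\mu.\tag{C.1}
$$

By (4.1), $\theta\le\frac14$ and $\theta\le l_F^2/(2\lambda^2\Lambda^2)$.

### C.2 Effect of the outer step

Lemma A.1 and quadratic growth give $\|\operatorname{grad}_x\mathcal I\|^2\le9l\chi\mathcal I$ and $\|\operatorname{grad}_x\mathcal J\|^2\le2l\chi\mathcal J$. Therefore

$$
\big(\|\operatorname{grad}_x\mathcal I\|+\|\operatorname{grad}_x\mathcal J\|\big)^2\le\Lambda W.\tag{C.2}
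$$

Along geodesics in $x$, the derivatives of $G$, $G^*$, $g$ and $g^*$ are Lipschitz with constants $\frac32l$, $\frac32l(1+3\chi)$, $l$ and $l(1+\chi)$. These sum to at most $\Lambda$. So (2.1), (C.2) and Young's inequality give

$$
W(x_{k+1},y_{k+1},z_{k+1})\le2W(x_k,y_{k+1},z_{k+1})+\Lambda\alpha^2\|h_k\|^2.
$$

Let $q_k$ be the conditional mean of $h_k$ given the past and the $k$-th inner loop. Then $\mathbb E\|h_k\|^2\le\mathbb E\|q_k\|^2+2\lambda^2\sigma^2$.

Let $\bar W$ and $\bar q$ be the averages of $W_k$ and $\mathbb E\|q_k\|^2$ over $k<K$. Substituting into (C.1), summing, and using $2\theta\le\frac12$ gives

$$
\bar W\le\frac{2\theta W(x_0,y_0,z_0)}K+2\theta\Lambda\alpha^2(\bar q+2\lambda^2\sigma^2)+\frac{4\sigma^2}\mu.
$$

Multiply by $2\lambda^2\Lambda$ and use the second bound on $\theta$:

$$
2\lambda^2\Lambda\bar W\le\frac{2l_F^2W(x_0,y_0,z_0)}{\Lambda K}+\frac{\bar q}2+(1+88\chi^2)\lambda^2\sigma^2.\tag{C.3}
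$$

### C.3 Proof of Theorem 4

Since $\mathcal L^*_\lambda=\lambda(G^*-g^*)$,

$$
q_k=\operatorname{grad}\mathcal L^*_\lambda(x_k)+\lambda(\operatorname{grad}_x\mathcal I-\operatorname{grad}_x\mathcal J).
$$

Theorem 2(c) and (C.2) give

$$
\mathbb E\|q_k-\operatorname{grad}F(x_k)\|^2\le\frac{2C^2}{\lambda^2}+2\lambda^2\Lambda W_k.
$$

By Theorem 2(b), we may apply (2.1) to $F$. With $l_F\alpha=\frac12$,

$$
\begin{aligned}
\mathbb E[F(x_{k+1})-F(x_k)]\le{}&-\frac\alpha2\mathbb E\|\operatorname{grad}F(x_k)\|^2-\frac\alpha4\mathbb E\|q_k\|^2\\
&+\frac\alpha2\mathbb E\|q_k-\operatorname{grad}F(x_k)\|^2+\frac\alpha2\lambda^2\sigma^2.
\end{aligned}
$$

Summing over $k$ yields

$$
\frac1K\sum_{k<K}\mathbb E\|\operatorname{grad}F(x_k)\|^2\le\frac{4l_F\Delta}K-\frac{\bar q}2+\lambda^2\sigma^2+\frac{2C^2}{\lambda^2}+2\lambda^2\Lambda\bar W.
$$

Inserting (C.3) cancels $\bar q$ and proves the theorem. ∎

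### C.4 Proof of Corollary 2

Choose

$$
\lambda=\max\big(\lambda_0,\,C\sqrt{6/\epsilon}\big),\qquad n=1+\big\lfloor270\chi^2(\sigma_f^2+\lambda^2\sigma_g^2)/\epsilon\big\rfloor.
$$

Take $K=O(1/\epsilon)$ large enough that the first term in Theorem 4 is at most $\epsilon/3$. The other two terms are also at most $\epsilon/3$ each. The algorithm makes $3K(T+1)n$ oracle calls, with $T=O(\log(1/\epsilon))$. ∎
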